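# A Sharp Step-Size Threshold for the LMS Design of Large MRL-Filters With White Input

Claude

*Autonomous unpublished manuscript*

**Abstract**—The weights of a morphological/rank/linear (MRL) filter are designed by the least mean squares (LMS) algorithm, but the known bounds on their step sizes are only necessary. This paper finds the critical step size and the training time for large windows. The setting is noiseless identification from independent windows of $n$ bounded, independent, identically distributed samples with a locally regular density. The mixing parameter and the rank are known, the rank is a fixed fraction of $n$, and the structuring element is clipped to a small range independent of $n$.

Let $\eta$ and $\theta$ be the normalized step sizes of the rank and linear parts. The true filter is locally stable if $\eta+\theta<2$, yet the threshold for training is $2\eta+\theta=2$. Below it, the mean squared weight error decays to $O(1/n)$ with a time constant of order $n^2$, and it decays to zero if $\eta$ is smaller by an absolute factor. The order $n^2$ is optimal for fixed $\eta,\theta$. Above the threshold, an error of constant order persists for an exponentially long time, with overwhelming probability. A suitably smoothed rank indicator reaches error $O(n^{-1/2})$ for every fixed $\eta$ and every $\theta<2$. When the linear part is known and the structuring element is of size at most $cn^{-1/3}$, the sufficient condition extends to arbitrary images in fresh independent noise.

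**Index Terms**—Adaptive filtering, convergence, LMS algorithm, MRL-filters, order statistics, step size, system identification.

## I. INTRODUCTION

The MRL-filter of Pessoa and Maragos [1] mixes a linear filter with a rank filter that has additive weights. Both sets of weights are trained by the LMS algorithm. For a linear filter with white input, one knows which step sizes make this algorithm work and how many samples it needs. We answer the same two questions for the MRL-filter.

Earlier work falls into four groups:

1) Gradient design of rank filters is due to Salembier [2]. It was extended in [1], where step-size bounds were derived for one set of parameters at a time. The bounds for the two weight vectors are necessary conditions. The one for the additive weights does not depend on the data, and the authors cautioned that it can be too generous in practice.

2) Blusseau [3] finds the steps over which a single update of a dilation or erosion is exactly affine. Marcondes, Alves, and Hashimoto [4] and Fotopoulos and Maragos [5] propose denser updates and support them by experiments.

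3) For maxima of affine functions, alternating minimization and gradient methods converge from a sufficiently accurate initial guess [6], [7].

4) The mean square stability limit of linear LMS is known exactly for independent Gaussian inputs [8], [9].

These results do not say whether a large rank filter can be trained from a flat start in polynomial time. Linearizing around the true filter gives the wrong answer. If the mean squared error grows like the $p$th power of the distance along rays from the target, then a normalized gradient step reduces the expected squared distance exactly when the step size is less than $p$. A linear filter has $p=2$. A rank filter has $p=2$ only while the weight errors are smaller than the spacing of the sorted samples, which is of order $1/n$. Beyond that, many samples cross the output level, their effects add like a random walk, and $p=1$.

Our contributions are listed below. The first three assume large independent white windows, a known rank that is a fixed fraction of the window size, a known mixing parameter, a noiseless target, and additive weights clipped to a small fixed range.

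1) We prove a sharp threshold for the joint training of both weight vectors. The step size of the rank part counts twice as much as local analysis predicts.

2) We show that the training time has order $n^2$ below the threshold and is exponential above it.

3) We show that the smoothed impulses of [1], with a suitable width, remove the restriction on the step size of the rank part.

4) We extend the sufficient condition to arbitrary images in fresh independent noise, for a known linear part and additive weights of size at most $cn^{-1/3}$.

The random-walk effect is the diffusion of a tagged particle among colliding particles on a line, found by Harris [10] and Jepsen [11]. We need a version for finitely many particles that is uniform over the weight errors, and we prove it here. The exponential barrier argument follows Hajek [12].

Section II gives the basic estimates and Section III describes the algorithm. Section IV contains the main theorems, and Section V treats images.

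## II. PRELIMINARIES

*Definition 1—MRL-Filter [1]:* Let $R_r(t)$ be the $r$th largest component of $t\in\mathbb R^n$. The MRL-filter maps a window $x\in\mathbb R^n$ to
$$y=\lambda R_r(x+a)+(1-\lambda)\,b\cdot x. \tag{1}$$
The vector $a$ is the structuring element. Our inputs have densities, so almost surely a single index $I$ attains $R_r(x+a)$. The rank indicator vector $\mathbf c$ is then the $I$th unit vector.

*Definition 2—Regular Window:* Let $W$ have independent components with densities $f_j$ and tails $p_j(t)=P(W_j>t)$. Its *nominal level* $m$ solves $\sum_jp_j(m)=r$. We call $W$ *$K$-regular* if, on $[m-1/K,m+1/K]$, each $f_j$ is $K$-Lipschitz with values in $[1/K,K]$. We write
$$F=\sum_jf_j(m),\qquad \langle z\rangle=\frac1F\sum_jf_j(m)z_j .$$

*Definition 3—Balanced Mismatch:* A vector $d$ is *balanced* if $W-d$ also has nominal level $m$. Let $I$ be the index attaining $R_r(W)$, and put
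$$e=R_r(W)-R_r(W-d),\qquad g_j=\frac{p_j(m)-p_j(m+d_j)}{f_j(m)},$$
$$V=F\langle|d|\rangle,\qquad \Psi=\langle\psi(d)\rangle,\qquad \psi(t)=|t|\min(|t|,1/F).$$
Roughly, $V$ counts the samples that $d$ moves across the nominal level.

In this section $W$ is $K$-regular, $d$ is balanced, and $\|d\|_\infty\le3\delta$. The number $\delta$ is small, and $n$ is large depending on $\delta$. The norm $\|\cdot\|$ is Euclidean. Here and in the proofs, $c$, $C$, and the constants in $O(\cdot)$ do not depend on $n$, $\delta$, or a tolerance $\epsilon$, unless indicated. The definitions give
$$g_j=d_j+O(d_j^2),\qquad \langle g\rangle=0, \tag{2}$$
$$V-\tfrac14\le F^2\Psi\le V,\qquad \|d\|^2\le C\delta n^2\Psi,\qquad \langle|d|\rangle\le F\Psi+\sqrt\Psi. \tag{3}$$

*Proposition 1:* For all $z,\beta\in\mathbb R^n$:

a) $P(I=j)=(1+o(1))f_j(m)/F$, uniformly as $n\to\infty$;

b) $|Ez_I-\langle z\rangle|\le C\|z\|/n$ and $|Ee|\le C\|d\|/n$;

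c) if each $W_j$ lies in an interval of length two and $\ell=\beta\cdot(W-EW)$, then
$$|E[\ell z_I]|\le C\|\beta\|\|z\|/n,\qquad |E[\ell e]|\le C\|\beta\|\|d\|/n.$$

*Proof:* See Appendix A.

*Proposition 2:* There are absolute constants $0<c_0\le C_0/2$, and for each $\epsilon\in(0,1)$ a number $V_\epsilon$, such that the following hold when $\delta$ is small in terms of $K$ and $\epsilon$.

a) $E[eg_I]\ge c_0\Psi$ and $Ee^2\le C_0\Psi$.

b) $|E[eg_I]-\Psi/2|+|Ee^2-\Psi|\le\epsilon\Psi+C_\epsilon n^{-2}$.

c) $E[e^2;I\in\mathcal B]\le C(\Psi+n^{-2})|\mathcal B|/n$ for every index set $\mathcal B$.

d) For every $z\in\mathbb R^n$,
$$E[ez_I]\le2\,\frac{\langle|z|\rangle}{F}+C\Big(\sqrt\Psi+\frac1n\Big)\Big(|\langle z\rangle|+\frac{\|z\|}n\Big).$$
If $V\ge V_\epsilon$, the leading factor $2$ may be replaced by $\frac12+\epsilon$.

*Proof:* See Appendix B.

Part b) is the source of the threshold. In the linearized model $e=d_I$, and its two expectations would be essentially equal. For large $V$, the first is half of the second.

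## III. ADAPTIVE DESIGN

Fix $\alpha\in(0,1)$ and $\lambda\notin\{0,1\}$, and let $r=\lceil\alpha n\rceil$. The median corresponds to $\alpha=1/2$. The desired output $y^*$ is given by (1) with unknown weights $a^*,b^*$. Until Section V we use the following input.

*Definition 4—White Input:* The windows $x(0),x(1),\dots$ are independent. Their samples are independent and lie in $[-1,1]$, with mean zero, variance $\varsigma^2$, common density $f$, and tail $p$. The density is positive and Lipschitz near a point $t_\alpha$ with $p(t_\alpha)=\alpha$.

We study the LMS recursion of [1] with unit memory, a separate step size for each part, and clipping:
$$\begin{aligned}a(k+1)&=\Pi\big[a(k)+\mu_a\lambda(y^*-y)\,\mathbf c\big],\\ b(k+1)&=b(k)+\mu_b(1-\lambda)(y^*-y)\,x(k).\end{aligned} \tag{4}$$
Here $\Pi$ clips each component to $[-\delta,\delta]$. We assume $\|a^*\|_\infty\le\delta/2$ and $\|a(0)\|_\infty\le\delta$, so the flat start $a(0)=0$ is allowed. The vectors $b^*$ and $b(0)$ are arbitrary. The normalized step sizes and the weight error are
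$$\eta=\mu_a\lambda^2,\qquad \theta=\mu_b(1-\lambda)^2n\varsigma^2,\qquad D=\frac{\|a-a^*\|^2}{n}+\|b-b^*\|^2 .$$
We keep $\eta>0$ and $\theta\ge0$ fixed as $n$ grows. By convention, $\theta=0$ means that $b$ is held at $b^*$.

For small $\delta$, the vector $W=x+a$ is $K$-regular, with $K$ depending only on $f$ and $\alpha$. The partial derivatives of its nominal level $m(a)$ are $(1+O(\delta))/n$, and they sum to one. Put
$$m^*=m(a^*),\qquad h=m(a)-m^*,\qquad d=a-a^*-h\mathbf 1,$$
$$\beta=\frac{1-\lambda}{\lambda}(b-b^*),\qquad \ell=\beta\cdot x.$$
Then $h$ is an average of the $a_j-a_j^*$ with weights $(1+O(\delta))/n$. The vector $d$ is balanced, and $\|d\|_\infty\le3\delta$. The normalized output error is
$$\mathcal E=(y-y^*)/\lambda=h+e+\ell,$$
and (4) becomes $a\leftarrow\Pi[a-\eta\mathcal E\mathbf c]$ and $\beta\leftarrow\beta-\theta\mathcal Ex/(n\varsigma^2)$.

Define
$$L=\varsigma^2\|\beta\|^2,\qquad X=h^2+\Psi+L,\qquad H=nL/\theta,$$
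with $H=0$ if $\theta=0$. The symbol $\Delta$ denotes a one-step increment, and one-step expectations are conditional on the current weights. By (3) and Proposition 1,
$$D\le CnX,\qquad \mathcal E^2\le Cn^2X,\qquad E\mathcal E^2=h^2+Ee^2+L+O(\sqrt\delta X). \tag{5}$$
Also $\Delta H=-2\mathcal E\ell+\theta\mathcal E^2\|x\|^2/(n\varsigma^2)$. The ratio $\|x\|^2/(n\varsigma^2)$ is within $\delta$ of one except with exponentially small probability. Hence
$$E\Delta H=-2L+\theta E\mathcal E^2+O(\sqrt\delta X). \tag{6}$$

## IV. CONVERGENCE CONDITIONS

All statements in this section assume the setting of Section III. Each holds for every $\delta\in(0,\delta_0]$ and every $n\ge n_0(\delta)$. The number $\delta_0>0$ depends only on $f,\alpha,\lambda,\eta,\theta$, and in particular not on $n$. The constants in the statements may also depend on $\delta$, but not on $n$ or the true weights.

We begin with the prediction of linear theory.

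*Proposition 3:* If $\eta+\theta<2$, then for fixed $n$ and fixed true weights, the probability that $D(k)\to0$ tends to one as $D(0)\to0$.

*Proof:* See Appendix C.

This says nothing about the size of the basin. The next two theorems describe training from a distance.

**Theorem 1:**

a) If $2\eta+\theta<2$, then for every admissible start and all $k$,
$$E\,D(k)\le C\,D(0)\,e^{-ck/n^2}+C/n. \tag{7}$$

b) There is an absolute constant $\eta_0\in(0,1]$ such that, if $2\eta/\eta_0+\theta<2$, then (7) holds without the term $C/n$.

*Proof:* See Appendix C.

**Theorem 2:** Fix $D_0>0$, and let $c$ and $n_0$ depend also on $D_0$. If $D(0)\ge D_0$, then with probability at least $1-e^{-cn}$:

a) for any fixed $\eta,\theta$, we have $D(k)\ge c$ for all $k\le cn^2$;

b) if $2\eta+\theta>2$, we have $D(k)\ge c$ for all $k\le e^{cn}$.

*Proof:* See Appendix D.

Thus the line $2\eta+\theta=2$ separates quadratic from exponential training time. It does not depend on the shape of the input density or on $\alpha$. For the structuring element alone, the critical step is $\mu_a=1/\lambda^2$. Between $1/\lambda^2$ and $2/\lambda^2$, the true filter is locally attracting but takes exponentially long to approach. The unclipped recursion agrees with (4) until it first leaves the clipping range, so Theorem 2 applies to it up to that time.

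By (6), the linear part alone has a time constant of order $n$ when $0<\theta<2$. For large windows and white input, the rank part is therefore slower by a factor of order $n$. The image experiments of [1] showed the opposite ordering.

We now replace the rank indicator by the smoothed version introduced in [1]:
$$\mathbf c_j=\frac{q\big((W_j-R_r(W))/\sigma\big)}{\sum_iq\big((W_i-R_r(W))/\sigma\big)},\qquad W=x+a. \tag{8}$$
We assume that $0\le q\le1$, that $q\ge1/2$ on $[-\frac12,\frac12]$, and that $q=0$ outside $[-1,1]$. The filter output itself is not smoothed.

**Theorem 3:** Use (8) in (4), with $\sigma=n^{-3/4}$. For every fixed $\eta>0$ and $0\le\theta<2$,
$$E\,D(k)\le C\,D(0)\,e^{-ck/n^2}+Cn^{-1/2}.$$

*Proof:* See Appendix E.

Smoothing was proposed in [1] for numerical robustness, and a closely related smoothing performs well in the experiments of [4]. Theorems 2 and 3 show that, at the same step sizes, it can reduce the training time from exponential to quadratic.

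## V. APPLICATION TO IMAGES

Images are neither white nor stationary. However, Proposition 2 does not require identically distributed samples, so it can be applied after conditioning on the clean image.

**Theorem 4:** Let $x(k)=x^0(k)+\nu(k)$. The clean window $x^0(k)\in[0,1]^n$ is arbitrary and may depend on the past. The noise $\nu(k)$ is independent of $x^0(k)$ and of the past. Its components are independent, with a common density that is positive and locally Lipschitz on $\mathbb R$, such as a Gaussian density.

Let $r=\lceil\alpha n\rceil$, $\theta=0$, and $0<\eta<1$. There is $c_1>0$, depending only on the noise law, $\alpha$, and $\eta$, with the following property. If (4) is clipped at $\delta_n=c_1n^{-1/3}$ and $\|a^*\|_\infty,\|a(0)\|_\infty\le\delta_n$, then for large $n$,
$$E\|a(k)-a^*\|^2\le e^{-ck/n^{5/3}}\|a(0)-a^*\|^2+Cn^{-1/3}.$$
The last term is absent if $\eta<\eta_0$. No constant depends on the images.

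*Proof:* See Appendix F.

The initial squared error here can have order $n^{1/3}$, and the weight errors can far exceed the spacing $1/n$. The theorem therefore reaches well beyond the range of linearization.

## VI. CONCLUSIONS

For large white windows and a small clipping range, LMS training of an MRL-filter has the threshold $2\eta+\theta=2$, although local stability extends to $\eta+\theta<2$. The training time is quadratic below the threshold and exponential above it. Smoothing the rank indicator lifts the restriction on $\eta$.

The results are asymptotic, and we have not estimated $n_0$, $\delta_0$, or $\eta_0$. We have not shown that the residual term in (7) vanishes all the way up to the threshold. Overlapping windows, extreme ranks, and adaptation of $r$ and $\lambda$ are not covered.

## APPENDIX A
## PROOF OF PROPOSITION 1

An event is *negligible* if its probability is at most $\exp(-n^c)$. We discard such events when their contribution is absorbed by the stated error terms. For this purpose, note that $|e|,|g_j|\le C\|d\|\le Cn\sqrt\Psi$.

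*Resampling.* Let $w=R_r(W)$ and $T=\{j:W_j\ge w\}$. Write $P'$ and $E'$ for conditioning on $(w,T)$. Put
$$\kappa_j=\frac{f_j(w)}{p_j(w)}\quad(j\in T),\qquad \kappa_j=\frac{f_j(w)}{1-p_j(w)}\quad(j\notin T).$$
For $i\in T$, the joint density of $(w,T,I=i)$ is $\kappa_i\prod_{T}p_j(w)\prod_{T^c}(1-p_j(w))$. Thus
$$P'(I=i)=\kappa_i\Big/\sum_{j\in T}\kappa_j .$$
Given also $I$, the other components are independent, each conditioned to lie on its side of $w$.

Form $W'$ by replacing $W_I$ with a fresh draw from its law conditioned to exceed $w$. *Under $P'$, the index $I$ and all components of $W'$ are independent.*

*A typical event.* Let $T_0=\{j:W_j\ge m\}$ and $N_0=\big||T_0|-r\big|$. The sets $T$ and $T_0$ are nested, so they differ in $N_0$ indices. Hoeffding's inequality gives
$$P(|w-m|>t)\le Ce^{-cnt^2},\qquad 0\le t\le1/K. \tag{A.1}$$
Let $\Omega$ be the event that $|w-m|\le n^{-1/3}$ and, for all $u$,
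$$\Big|\sum_{j\in T,\,d_j>u}\kappa_j-\sum_{d_j>u}f_j(m)\Big|+\Big|\sum_{j\notin T,\,d_j\le u}\kappa_j-\sum_{d_j\le u}f_j(m)\Big|\le n^{3/4}.$$
With $(m,T_0)$ in place of $(w,T)$, these differences are centered sums of bounded independent variables. The replacement costs $O(n|w-m|+N_0)$, and there are at most $n+1$ cases for $u$. So $\Omega^c$ is negligible.

On $\Omega$ we have $\sum_T\kappa_j=(1+o(1))F$ and $P'(I=j)\le C/n$. Since $P(j\in T)=p_j(m)+o(1)$, part a) follows. In the same way, $E[\kappa_j;\Omega]=(2+o(1))f_j(m)$.

*Averaging.* Suppose that, near $m$, the function $\phi_j$ is bounded by $C|z_j|$ and is $C|z_j|$-Lipschitz. We claim that
$$E\Big[\Big(\sum_{j\in T}\frac{\phi_j(w)}{p_j(w)}-\sum_j\phi_j(m)\Big)^2;\Omega\Big]\le C\|z\|^2, \tag{A.2}$$
and likewise for $T^c$ with $1-p_j$.

For $(m,T_0)$ this is a variance bound. Changing $m$ to $w$ costs $C|w-m|\sqrt n\|z\|$, which (A.1) controls. Changing $T_0$ to $T$ costs a term whose square is at most $CN_0\sum_{j\in T\triangle T_0}z_j^2$. Given $W_j=t$ near $m$, Hoeffding's inequality bounds the probability of $j\in T\triangle T_0$ by $Ce^{-cn(t-m)^2}$, while $E[N_0^2\mid W_j]\le Cn$. By Cauchy–Schwarz and integration in $t$,
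$$E[N_0;\ j\in T\triangle T_0,\ \Omega]\le C.$$
This proves (A.2). Taking $\phi_j=(z_j-\langle z\rangle)f_j$ and writing $\bar z=E'z_I$, we obtain
$$E(\bar z-\langle z\rangle)^2\le C\|z\|^2/n^2. \tag{A.3}$$
The first bound in b) follows.

For c), let $\ell'=\beta\cdot(W'-EW)$, so that $|\ell-\ell'|\le2|\beta_I|$. Since $E\ell=0$, conditional independence gives
$$|E[\ell z_I]|\le\big|E[\ell'(\bar z-\langle z\rangle)]\big|+2E\big|\beta_I(z_I-\langle z\rangle)\big|\le C\|\beta\|\|z\|/n.$$

Finally, $e=\int_0^1d_{I(t)}\,dt$, where $I(t)$ attains $R_r(W-td)$. Each $W-td$ is $2K$-regular. Its nominal level has derivative $-\langle d\rangle_t$ in $t$, where $\langle\cdot\rangle_t$ is its own weighted average. Balance means that $\int_0^1\langle d\rangle_t\,dt=0$. Integrating the bounds already proved, with $z=d$, gives the remaining bounds in b) and c). ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

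We may assume $d\ne0$. We use two standard facts about a sum $S$ of independent Bernoulli variables, or an integer translate of one, with variance $v$. The first is Bernstein's inequality, $P(\pm(S-ES)\ge t)\le\exp(-t^2/(2v+t))$. The second is the local limit theorem (see [13]):
$$\sup_{i\in\mathbb Z}\Big|\sqrt{2\pi v}\,P(S=i)-e^{-(i-ES)^2/(2v)}\Big|\to0\quad\text{as }v\to\infty,$$
uniformly in the success probabilities.

*Step 1: A counting process.* Put $U_j=w-W_j'+d_j$ and
$$S(u)=\#\{j:U_j\le u\}-r=B(u)-A(u).$$
Here $A(u)$ counts the $j\in T$ with $U_j>u$, and $B(u)$ counts the $j\notin T$ with $U_j\le u$. Let $\tau_0\le\tau_1$ be the $r$th and $(r+1)$th smallest $U_j$.

The error $e$ is the $r$th smallest value after $U_I$ is raised to $d_I$. So $e\le u$ exactly when $S(u)\ge1\{U_I\le u<d_I\}$. Similarly, $\hat e=\operatorname{med}(\tau_0,d_I,\tau_1)$ is at most $u$ exactly when $S(u)\ge1\{u<d_I\}$. Hence
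$$\tau_0\le e\le\hat e\le\tau_1,\qquad \hat e-e=\int1\{S(u)=0,\ u<U_I\}\,du. \tag{B.1}$$
Both $e$ and $\hat e$ lie in $[\min_jd_j,\max_jd_j]$.

Let $M(u)$ and $v(u)$ be the mean and variance of $S(u)$ under $P'$. Let $P_0(u)=P'(S(u)=0)$ and $J=[-4\delta,4\delta]$. On $\Omega$, the density of $U_j$ in $J$ is $\kappa_j(1+O(\delta))$ on one side of $d_j$ and zero on the other. It is positive on the left for $j\in T$ and on the right otherwise. Therefore, almost everywhere in $J$,
$$\frac{dM}{du}=F(1+O(\delta)),\qquad \Big|\frac{dv}{du}\Big|\le\frac{dM}{du}. \tag{B.2}$$

If $S(u)=0$, then $r-1$ or $r$ of the $U_i$ with $i\ne j$ are at most $u$. Integrate this implication against the law of $U_j$ and sum over $j$. For every interval $J'$, this gives
$$\int_{J'}P_0\,dM\le P'(\tau_0\in J')+P'(\tau_1\in J'). \tag{B.3}$$
In particular, $\int_JP_0\,du\le3/F$ on $\Omega$. The same argument applies to any other value of the count, and also with one variable omitted. Since $P'(U_i>u)\le C(d_i-u)_+$ for $i\in T$ and $u\in J$, (B.1) gives
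$$E'[\hat e-e\mid I]\le C\|d\|_\infty/n\quad\text{on }\Omega. \tag{B.4}$$

Set $\chi(t)=\int_0^tP_0(u)\,du$. On $\Omega$, $|\chi(t)|\le3\min(|t|,1/F)$ for $t\in J$. By independence, $E'[\hat e\mid I]-\chi(d_I)$ does not depend on $I$. Up to negligible events, therefore,
$$E[ez_I]=E[e\bar z]+E[(z_I-\bar z)\chi(d_I);\Omega]+O(\|d\|_\infty/n)\,E|z_I-\bar z|. \tag{B.5}$$

*Step 2: Centering and tails.* Let $\Lambda=E'A(0)+E'B(0)$. On $\Omega$, we have $\Lambda\le CV$ and $v(0)=\Lambda(1+O(\delta))$. Apply (A.2) to the positive and negative parts of $p_j(t)-p_j(t+d_j)$. Since $\langle g\rangle=0$,
$$E\big[M(0)^2+(\Lambda-F\langle|g|\rangle)^2;\Omega\big]\le C\|d\|^2\le C\delta V. \tag{B.6}$$
Let $\Omega_1$ be the part of $\Omega$ on which
$$|M(0)|+\big|\Lambda-F\langle|g|\rangle\big|\le\delta^{1/4}\sqrt V .$$
Then $P(\Omega\setminus\Omega_1)\le C\sqrt\delta$, and so $P(I=j,\ \Omega\setminus\Omega_1)\le C\sqrt\delta/n$.

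We have $|e|\le\min(3\delta,\max(\tau_1,-\tau_0))$, and the right side is independent of $I$ under $P'$. Let $t=Fu\ge4|M(0)|$, with $u\in J$. By (B.2) and Bernstein's inequality, both $P'(\tau_1>u)$ and $P'(\tau_0\le-u)$ are at most $\exp(-ct^2/(\Lambda+t))$, with $c$ absolute. Hence, on $\Omega$,
$$E'[e^2\mid I]\le C\big(1+\Lambda+M(0)^2\big)/F^2. \tag{B.7}$$
Together with (B.6) and (3), this proves c).

*Step 3: Large $V$.* In this step, $o(1)$ denotes a quantity that is less than any given tolerance once $V$ exceeds a bound depending only on that tolerance, $\delta$ is small, and $n$ is large.

Write $u=s\sqrt V/F$. Bounded values of $s$ give $u\in J$, because $V\le3\delta F$. On $\Omega_1$, (B.2) yields $M(u)/\sqrt V=s+o(1)$ and $v(u)/V=1+o(1)$ for bounded $s$. By the local limit theorem,
$$\sqrt V\,P_0(u)=(2\pi)^{-1/2}e^{-s^2/2}+o(1),$$
and both $F\tau_0/\sqrt V$ and $F\tau_1/\sqrt V$ are asymptotically standard normal. Within $J$, Step 2 bounds their tails by $e^{-c|s|}$ for $|s|\ge1$. Using (B.1) and (B.3), we conclude that on $\Omega_1$,
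$$E'e^2=(1+o(1))\frac V{F^2},\qquad \chi(t)=\frac{\frac12\operatorname{sgn}t+o(1)}F\quad\Big(t\in J,\ |t|\ge\frac{V^{3/4}}F\Big). \tag{B.8}$$

Indices with $|d_j|<V^{3/4}/F$ contribute at most $V^{3/4}/F$ to $E|d_I|=(1+o(1))V/F$. By Step 2, the event $\Omega\setminus\Omega_1$ contributes $O(\sqrt\delta\,V/F^2)$ to each expectation below. Thus
$$Ee^2=(1+o(1))\Psi,\qquad E[g_I\chi(d_I);\Omega]=(\tfrac12+o(1))\Psi. \tag{B.9}$$

*Step 4: Bounded $V$.* Choose an absolute $V_0$ above which the errors in (B.9) are at most $1/8$. Now suppose $V\le V_0$.

On $\Omega_1$, we have $\Lambda\le V_0+1$. For $|u|\le1/F$, the success probabilities in $A(u)$ and $B(u)$ are at most $1/2$ and sum to at most $V_0+3$. So $P_0(u)\ge e^{-2(V_0+3)}$. Since $g_I\chi(d_I)\ge0$ always,
$$E[g_I\chi(d_I);\Omega]\ge\tfrac14e^{-2(V_0+3)}\Psi. \tag{B.10}$$

Next let $0<u\le3\delta$.

- If $e>u$, then $A(u)+1\{d_I>u\}\ge\max(1,B(u))$.
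- If $e<-u$, then $B(-u)+1\{d_I\le-u\}\ge\max(1,A(-u))$.

Each conclusion has the form $Y\ge\max(1,Z)$, where $Y$ and $Z$ are independent Bernoulli sums under $P'$. Its probability is at most
$$2E'[(2^Y-1)2^{-Z}]\le2(E'Y)\exp(E'Y-E'Z/2).$$
On $\Omega$, we have $E'Y\le\Lambda+1$ and $E'Z\ge Fu/2-\Lambda$. Also,
$$E'Y\le\frac2F\sum_{|d_j|\ge u}\kappa_j(1+F|d_j|).$$
Integrating against $2u\,du$ gives
$$E'e^2\le C_1e^{2\Lambda}F^{-1}\sum_j\kappa_j\psi(d_j),$$
with $C_1$ absolute. The expectation over $\Omega_1$ is at most $3C_1e^{2(V_0+1)}\Psi$. The expectation over $\Omega\setminus\Omega_1$ is at most $Ce^{CV_0}\sqrt\delta\,\Psi\le\Psi$. Together with (B.9), this proves $Ee^2\le C_0\Psi$ for all $V$.

*Step 5: Conclusion.* By (A.3) and (3), $E\bar g^2\le C\delta\Psi$. Hence $E[e\bar g]$ and $E[\bar g\chi(d_I);\Omega]$ are $O(\sqrt\delta\,\Psi)$. For $z=g$, the last term of (B.5) is at most
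$$C\min\big(\delta/n,\sqrt{\delta\Psi}\big)\big(F\Psi+\sqrt\Psi\big)\le C\sqrt\delta\,\Psi .$$
Therefore
$$E[eg_I]=E[g_I\chi(d_I);\Omega]+O(\sqrt\delta\,\Psi).$$
Now (B.9) and (B.10) complete a), and (B.9) gives b) for $V\ge V_\epsilon$. For $V<V_\epsilon$, every term in b) is $O(\Psi)=O(V_\epsilon/n^2)$.

For d), the values of $\chi$ on $J$ fill an interval of length at most $3/F$ on $\Omega$. By (B.8), the length is $(1+o(1))/F$ on $\Omega_1$ for large $V$. Since $E'(z_I-\bar z)=0$, we may subtract the midpoint of this interval from $\chi$ in (B.5). Part d) then follows from (A.3), Proposition 1a), and the bound on $P(I=j,\ \Omega\setminus\Omega_1)$. ∎

## APPENDIX C
## PROOFS OF PROPOSITION 3 AND THEOREM 1

*Proposition 3.* Let $z=a-a^*$ and $Q=\|z\|^2/\eta+H$. Let $I^*$ attain $R_r(x+a^*)$, and put $\mathcal E_0=z_{I^*}+\ell$. Unless two components of $x+a^*$ are within $2\|z\|_\infty$ of each other, we have $I=I^*$ and $\mathcal E=\mathcal E_0$. For fixed $n$, the probability of the exception tends to zero with $z$. Thus, as $Q\to0$,
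$$E\Delta Q\le-E\Big[\mathcal E_0^2\Big(2-\eta-\theta\frac{\|x\|^2}{n\varsigma^2}\Big)\Big]+o(Q).$$
Proposition 1a) and c) give $E\mathcal E_0^2\ge cQ/n$ for large $n$, and $\mathcal E_0^2\le CQ$ always. By concentration of $\|x\|^2$, it follows that $E\Delta Q\le-cQ/n$ on some neighborhood $\{Q\le Q_n\}$. By the supermartingale inequality, the iterates remain there and converge with probability at least $1-Q(0)/Q_n$. ∎

*Theorem 1.* For $|t|\le\delta$, define
$$G_j(t)=\frac{p(m^*-t)-p(m^*-a_j^*)}{f(m^*-t)},$$
and extend $G_j$ continuously to $\mathbb R$ with slope one. Its slope is $1+O(\delta)$ almost everywhere. Hence
$$\Phi(a)=2\sum_j\int_{a_j^*}^{a_j}G_j(t)\,dt$$
is comparable to $\|a-a^*\|^2$, and clipping does not increase it. Taylor's inequality gives
$$\Delta\Phi/\eta\le-2\mathcal E\sum_j\mathbf c_jG_j(a_j)+(1+C\delta)\,\eta\,\mathcal E^2\|\mathbf c\|^2. \tag{C.1}$$

The function $t\mapsto[p(t-a_j)-p(m^*-a_j^*)]/f(t-a_j)$ equals $G_j(a_j)$ at $m^*$ and $g_j$ at $m(a)$. Between these points its slope is $-1+O(\delta)$. Therefore
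$$G_j(a_j)=g_j+h+O(\delta|h|). \tag{C.2}$$
This identity is the reason for using $\Phi$: its error term is proportional to $h$.

Let $\mathcal L=\Phi/\eta+\gamma H$, with a constant $\gamma>0$. This is comparable to $nD$. By (5), (6), (C.1), (C.2), and Proposition 1,
$$E\Delta\mathcal L\le-2h^2-2E[eg_I]-2\gamma L+(\eta+\gamma\theta)(h^2+Ee^2+L)+C\sqrt\delta X. \tag{C.3}$$

For a), take $\gamma=1/2$. Proposition 2b) gives
$$E\Delta\mathcal L\le-\big(1-\eta-\theta/2-3\epsilon-C\sqrt\delta\big)X+C_\epsilon n^{-2}.$$
Choose $\epsilon$, and then $\delta$, so that the bracket is positive. Since $\mathcal L\le Cn^2X$,
$$E\mathcal L(k+1)\le(1-c/n^2)\,E\mathcal L(k)+C/n^2.$$
Iterating and dividing by $n$ gives (7).

For b), take $\gamma=c_0/C_0$ and $\eta_0=2\gamma$. The hypothesis reads $\eta+\gamma\theta<2\gamma$. Proposition 2a) and (C.3) then give $E\Delta\mathcal L\le-cX$, with no additive term. ∎

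## APPENDIX D
## PROOF OF THEOREM 2

We choose small numbers in the order $\epsilon$, $\delta$, $\zeta$, and then take $n$ large.

*Step 1: A potential unaffected by clipping.* Let $\rho=\delta/10$. Choose an even $C^2$ function $\varphi$ that equals $t^2$ for $|t|\le\rho$ and is constant for $|t|\ge2\rho$. We require $0\le\varphi'(t)\le2t$ for $t\ge0$, and $|\varphi''|\le C$. Put
$$\xi_j(t)=\int_{a_j^*}^t\frac{f(t_\alpha)}{f(m^*-s)}\,ds,\qquad \Theta_a(t)=\sum_j\varphi(\xi_j(a_j)-t),\qquad \Theta=\min_t\Theta_a(t).$$
On $[-\delta,\delta]$, the derivative $\xi_j'$ is $1+O(\delta)$ and is $C$-Lipschitz.

Take a minimizer $t_0$ between the smallest and largest $\xi_j(a_j)$, and put $s_j=\xi_j(a_j)-t_0$. Then $\sum_j\varphi'(s_j)=0$. Since $|s_j|\le4\delta$, the value $\Theta$ is comparable to $\sum_js_j^2$. Define
$$\mathcal K=\Theta/\eta+\gamma H+\epsilon nh^2,$$
with a constant $\gamma>0$ depending only on the step sizes.

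Recall that $h$ is an average of the numbers $a_j-a_j^*=(1+O(\delta))(s_j+t_0)$. Hence $|t_0|\le C(|h|+\sqrt{\Theta/n})$. Together with $\Theta\le\Theta_a(0)$, this gives
$$c_\epsilon nD\le\mathcal K\le CnD. \tag{D.1}$$

*Step 2: The drift.* Suppose $\mathcal K\le\zeta n$. Then $|h|$, $|t_0|$, and $\|\beta\|$ are at most $C_\epsilon\sqrt\zeta$. The set $\mathcal B=\{j:|s_j|>\rho/4\}$ has at most $C\zeta n/\delta^2$ elements.

Let $a^+$ be the next iterate. For $|t-t_0|\le\rho/2$, we have $\Theta_a''(t)\ge n$. For other $t$, we have $\Theta_a(t)\ge n\rho^2/32$. The difference $\Theta_{a^+}-\Theta_a$ is bounded by $4\rho^2$ and is $C|\mathcal E|$-Lipschitz. Hence the new minimum is at least $\Theta_{a^+}(t_0)-C\mathcal E^2/n$.

Because $|a_j^*|\le\delta/2$, the function $t\mapsto\varphi(\xi_j(\Pi t)-t_0)$ is constant near $\pm\delta$. Its derivative is therefore $C$-Lipschitz on all of $\mathbb R$. If $j\notin\mathcal B$, its second derivative is $2+O(\delta)$ within $\rho/2$ of $a_j$. With $z_j=\varphi'(s_j)\xi_j'(a_j)$, we get
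$$\Delta\Theta/\eta\ge-\mathcal Ez_I+(\eta-C\delta)\mathcal E^2-C\mathcal E^2\,1\{I\in\mathcal B\text{ or }\eta|\mathcal E|>\rho/2\}. \tag{D.2}$$

We bound the last term first. Proposition 2c) and $E\ell^4\le C\|\beta\|^4$ give
$$E[\mathcal E^2;I\in\mathcal B]\le C(|\mathcal B|/n)^{1/2}(X+n^{-2}).$$
By (A.1), applied to $W$ and $W-d$, we have $|h+e|\le\rho/(4\eta)$ outside a negligible event. There, $\eta|\mathcal E|>\rho/2$ forces $|\ell|>\rho/(4\eta)$ and $|\mathcal E|\le2|\ell|$. This case contributes at most $C\|\beta\|^4/\rho^2$. For small $\zeta$, the last term of (D.2) thus has mean at most $\epsilon X+Cn^{-2}$ in absolute value.

Now consider the first term. Since $f(m-a_j)\xi_j'(a_j)=f(t_\alpha)(1+O(|h|))$ and $\sum_j\varphi'(s_j)=0$,
$$|\langle z\rangle|\le C\delta|h|.$$
Also $\|z\|^2\le C\Theta\le C\delta n^2X$. If $t_0\ge0$, then
$$\sum_j|\varphi'(s_j)|=2\sum_j\varphi'(s_j)_+\le4\sum_j\xi_j(a_j)_+\le(4+C\delta)\sum_j(d_j)_++Cn|h|.$$
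By (2), $\sum_j(d_j)_+\le(\frac12+C\delta)\sum_j|d_j|$. If $t_0<0$, use negative parts instead. In both cases,
$$\langle|z|\rangle\le(2+C\delta)V/F+C|h|.$$
Apply Proposition 1 to $hEz_I$ and $E[\ell z_I]$, and Proposition 2d) to $E[ez_I]$. The case $V<V_\epsilon$ and the terms $|h|/n$ cost at most $\epsilon h^2+C_\epsilon n^{-2}$. We obtain
$$E[\mathcal Ez_I]\le\Psi+C\epsilon X+C_\epsilon n^{-2}.$$

Finally, $|\Delta h|\le C|\mathcal E|/n$, so $\Delta(nh^2)\ge-C|h||\mathcal E|$. Combining these bounds with (5), (6), and Proposition 2b) gives
$$E\Delta\mathcal K\ge-\Psi-2\gamma L+(\eta+\gamma\theta-C\epsilon)X-C_\epsilon n^{-2}. \tag{D.3}$$

Consider the shell $\zeta n/2<\mathcal K\le\zeta n$. There $X\ge c\zeta/n$, by (5) and (D.1), so the last term of (D.3) is $o(X)$. For b), take $\gamma=1/2$ and use $\eta+\theta/2>1$. For a), take $\gamma=\eta/4$ and use $\Psi\le C/n$. With $\epsilon$ small, we get in the shell
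$$E\Delta\mathcal K\ge cX-\vartheta, \tag{D.4}$$
where $\vartheta=0$ in case b) and $\vartheta=C/n$ in case a).

*Step 3: The barrier.* In the shell, $|\Delta\mathcal K|\le C|\mathcal E|(1+|\ell|)$ and $|\mathcal E|\le1+|\ell|$. Hoeffding's inequality gives $P(|\ell|>t)\le2\exp(-t^2/(2\|\beta\|^2))$, and $\|\beta\|$ is small. So for small $\tau>0$,
$$E\big[(\Delta\mathcal K)^2e^{\tau|\Delta\mathcal K|}\big]\le CE\big[\mathcal E^2e^{\ell^2}\big]\le CE\mathcal E^2+CE\big[\ell^2e^{\ell^2}\big]\le CX.$$
By (D.4) and $e^{-t}\le1-t+t^2e^{|t|}$, some fixed $\tau\in(0,1]$ satisfies
$$Ee^{-\tau\Delta\mathcal K}\le e^{\vartheta}$$
throughout the shell.

Next we rule out jumps across the shell. From any state, $\Theta$ and $nh^2$ change by $O(1)$, and $\|\Delta\beta\|\le C(1+|\ell|)/\sqrt n$. Except with probability $2e^{-cn}$, this is at most $\|\beta\|/20+C/\sqrt n$. In that case the next value of $\mathcal K$ is at least $0.8\mathcal K-C$. So a step from $\mathcal K>\zeta n$ lands above $3\zeta n/4$.

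By (D.1), we can choose $\zeta$ so that $\mathcal K(0)>\zeta n$. Suppose the process reaches $\mathcal K\le\zeta n/2$ by time $k_1$. Then it either makes an exceptional jump, or descends from above $3\zeta n/4$ without first leaving the shell upward. Apply optional stopping to $\exp(-\tau\mathcal K(k)-\vartheta k)$ from each possible starting time of this descent. The total probability is at most
$$k_1\big(2e^{-cn}+e^{\vartheta k_1-\tau\zeta n/4}\big).$$
For small $c'>0$, this is exponentially small with $k_1=c'n^2$ in case a), and with $k_1=e^{c'n}$ in case b). By (D.1), $\mathcal K>\zeta n/2$ implies $D\ge c\zeta$. ∎

## APPENDIX E
## PROOF OF THEOREM 3

Let $N=n\sigma=n^{1/4}$. By Chernoff bounds on a grid, outside a negligible event every interval of length $\sigma/2$ within $1/(2K)$ of $m$ contains between $cN$ and $CN$ components of $W$.

Let $I_l$ be the index of rank $r+l$. Put $\omega_l=\mathbf c_{I_l}$ and $\iota_l=R_r(W)-R_{r+l}(W)$. Outside a negligible event, and for some constant $c_2\in(0,1]$:

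- $\omega_l=0$ for $|l|>CN$;
- $0\le\omega_l\le C/N$ and $|\iota_l|\le C\sigma$ for the remaining $l$;
- $\omega_l\ge c/N$ for $|l|\le c_2N$.

In particular, $E[\mathcal E^2\|\mathbf c\|^2]=o(X)$. We must estimate $E[\mathcal E\,\mathbf c\cdot g]=\sum_lE[\omega_l\mathcal Eg_{I_l}]$.

Fix $|l|\le CN$. Repeat the resampling of Appendix A with $w=R_{r+l}(W)$ and $I=I_l$, keeping the same $m$. The counts shift by $|l|=o(\sqrt n)$, so (A.1)–(A.3) still hold. With $S(u)=\#\{j:U_j\le u\}-r-l$, so do (B.2) and (B.6). Define $\Omega$ and $\Omega_1$ as before.

The pair $(\omega_l,\iota_l)$ is determined by $w$ and the unlabeled values within $C\sigma$ of $w$. Compute $(\omega',\iota')$ by the same rule from $w$ and the components of $W'$. Assign arbitrary values where the rule is undefined, and truncate to the bounds listed above. Under $P'$, this pair is independent of $I$. Outside a negligible event, it equals $(\omega_l,\iota_l)$ unless the fresh draw falls within $C\sigma$ of $w$. Given $W$, that has probability at most $C\sigma$. Hence
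$$E[\omega_l\mathcal Eg_I]=E[\omega'\mathcal Eg_I]+O(\sigma\sqrt X/N).$$
As in Appendix A, conditional independence and (A.3) give
$$\big|E[\omega'(h+\ell)g_I]\big|+\big|E[\omega'e\bar g]\big|\le C\sqrt\delta\,X/N.$$

It remains to treat $E[\omega'e(g_I-\bar g)]$. The number $e-\iota_l$ is the $r$th smallest of the $w-W_j+d_j$. Let $\hat e$ be the median of $d_I$ and the $r$th and $(r+1)$th smallest $U_j$. Outside a negligible event, both $e-\iota_l$ and $\hat e$ lie in $J$. The argument for (B.4), with $S(u)=-l$ in place of $S(u)=0$, bounds the conditional mean of their difference there by $C\delta/n$.

We may therefore replace $e$ by $\iota'+\hat e$, at a cost of at most
$$\frac CN\Big(\sigma^2+\frac\delta nE|g_I|\Big)\le\frac CN\big(\delta\Psi+n^{-3/2}\big).$$
The term with $\iota'$ vanishes by conditional independence. The term with $\hat e$ is
$$E[(g_I-\bar g)\chi_l(d_I);\Omega],\qquad \chi_l(t)=\int_0^tE'[\omega';S(u)=-l]\,du.$$
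Here $|\chi_l(t)|\le CN^{-1}\min(|t|,1/F)$, so the part with $\bar g$ is $O(\sqrt\delta\,\Psi/N)$. The part with $g_I$ is nonnegative.

Suppose $V\ge\sqrt n$ and $|l|\le c_2N\le\sqrt V$. On $\Omega_1$, the local limit theorem gives $P'(S(u)=-l)\ge c/\sqrt V$ for $|u|\le\sqrt V/F$. Thus $|\chi_l(t)|\ge c/(NF)$ for $|t|\ge\sqrt V/F$, and the part with $g_I$ is at least $c\Psi/N$. If instead $V<\sqrt n$, then $\Psi\le Cn^{-3/2}$. Summing over $l$, we find in both cases
$$E[\mathcal E\,\mathbf c\cdot g]\ge c\Psi-C\sqrt\delta\,X-C_\delta n^{-3/2}.$$

Insert this into (C.1), and use (C.2), (6), and Proposition 2a):
$$E\Delta\mathcal L\le-2h^2-2c\Psi-\gamma(2-\theta)L+\gamma\theta(h^2+C_0\Psi)+C\sqrt\delta\,X+C_\delta n^{-3/2}.$$
For small $\gamma$, and then small $\delta$, the right side is at most $-cX+C_\delta n^{-3/2}$. Iterate as in Theorem 1. ∎

## APPENDIX F
## PROOF OF THEOREM 4

Condition on the past and on $x^0(k)$. The nominal level of $W=x+a$ lies in a bounded interval determined by $\alpha$ and the noise law. So $W$ is $K$-regular, with $K$ independent of the image. Define $h$ and $d$ from the conditional nominal levels, and put $X=h^2+\Psi$. Then $\|d\|_\infty\le4\delta_n$, so Propositions 1 and 2 apply with any fixed small $\delta$ once $n$ is large.

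By (2), $a_j-a_j^*=h+g_j+O(d_j^2)$. The identity $t^2=\psi(t)\max(1,F|t|)$ gives
$$Ed_I^4\le Cn\delta_n^3\Psi=Cc_1^3\Psi,\qquad \|a-a^*\|^2\le Cn^{5/3}X.$$
Clipping does not increase $\|a-a^*\|$. By Cauchy–Schwarz and Proposition 1,
$$\eta^{-1}E\Delta\|a-a^*\|^2\le-2h^2-2E[eg_I]+\eta(h^2+Ee^2)+C\big(\sqrt\delta+c_1^{3/2}\big)X.$$
Choose $\epsilon$, $\delta$, and $c_1$ small. For $\eta<1$, Proposition 2b) bounds the right side by $-cX+Cn^{-2}$. For $\eta<\eta_0$, Proposition 2a) bounds it by $-cX$. Iteration proves both claims. ∎
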